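# Sorting with Expert Verifications: Only Exposed Corruptions Matter

Claude

*Autonomous unpublished manuscript*

## Abstract

Vitercik, Zampetakis, and Zhang showed that $n$ elements can be sorted from crowdsourced comparisons using $O(k)$ expert verifications, where $k$ counts the hard pairs on which the crowd is unanimous. In the Just Noticeable Difference (JND) model with threshold $\delta$ and $r$ answers per pair, they obtained $O(n\delta2^{-r})$ expected verifications.

We give a deterministic polynomial-time algorithm, ReachSort, that improves both guarantees. When the threshold is below $n/4$, it replaces $k$ by the number $k^*\le k$ of *exposed* pairs, which can be zero even when every hard pair is corrupted. In the JND model it uses $\Theta(n4^{-r}+\delta2^{-r})$ expected verifications for every $\delta<n/2$. This is optimal up to a constant factor, and up to a factor $1+O(2^{-r})$ when $\delta<n/4$. We also prove that no deterministic polynomial-time algorithm is competitive on every input unless P = NP.

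## 1 Introduction

Rankings in peer grading and crowdsourced evaluation are often assembled from human comparisons. People reliably order two items of very different quality, but they can only guess when the items are close. Recovering the exact ranking may therefore require an expert, whose time is expensive.

Vitercik, Zampetakis, and Zhang [VZZ23] formalized the problem of minimizing the expert's work. Their algorithm, CandidateSort, bounds the rank of each element using its degree in the graph of crowd answers. Every corrupted pair changes a degree, so their analysis pays for every corrupted pair. We show that many corruptions can be repaired from the other crowd answers at no cost.

### 1.1 Our Contribution

We bound ranks by counting what an element reaches in two steps, and what it reaches together with the elements already sorted. These counts are much harder to disturb than degrees.

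#### 1.1.1 The Model

We use the models of [VZZ23]. Two elements are *close* if their ranks differ by at most a known threshold $\nu<n/2$. The crowd compares all other pairs correctly. A *verification* reveals the true order of one pair.

**Adversarial Model.** The crowd gives conflicting answers on all close pairs except $k$ of them. On those it is unanimous, in directions chosen by an adversary.

**Just Noticeable Difference Model.** The threshold is $\nu=\delta$, and each close pair receives $r$ independent, uniformly random answers.

#### 1.1.2 Our Results

1. **Adversarial Model.** For $n>4\nu$, ReachSort uses at most $14k^*$ verifications, and also $O(n\log(1+k^*/n))$ (Theorem 3.6). Here $k^*$ counts only the unanimous answers that are *correct* and lie in a densely corrupted run starting at the threshold. The algorithm also never exceeds $(1+O(\nu/n))k$ verifications. Theorem 3.9 shows that the order of growth and this leading constant are optimal.

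2. **Just Noticeable Difference Model.** Let
$$\mu=(n-2\delta-1)4^{-r}+2\delta\,2^{-r}.$$
Every always-correct algorithm needs at least $\mu$ expected verifications (Theorem 3.10). ReachSort uses $O(\mu)$, and $(1+O(2^{-r}))\mu$ if $n>4\delta$ (Theorem 3.7). This improves $O(n\delta2^{-r})$ by a factor $\Theta(\min\{\delta2^r,n\})$.

3. **Limits of efficient algorithms.** Unless P = NP, every always-correct deterministic polynomial-time algorithm spends more than $n^{1-\varepsilon}$ verifications on some input that needs none (Theorem 3.11).

The introduction of [VZZ23] describes its JND bound as tight. The lower bound proved there concerns adversarial inputs, and our second result shows that it does not transfer to the JND model.

### 1.2 Related Work

The best previous bounds we know for these models are those of [VZZ23]. Their proofs pass through the finer expressions $O(n\log(1+k/n))$ and $O(n\log(1+\delta2^{-r}))$, which we improve as well. For example, at $r=1$ the latter is $O(n\log(1+\delta))$, whereas our bound is $O(n)$. We borrow from that paper the idea of selecting candidates from both ends, the concavity argument, and the use of adjacent swaps in lower bounds.

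Approximate sorting with threshold errors was studied by Ajtai et al. [AFHN15] and Acharya et al. [AFJOS18]. Anagnostopoulos et al. [ABFMR15] combine ordinary and expert workers to find a maximum. Bai and Coester [BC23] sort with $O(\sum_i\log(2+\eta_i))$ expected exact comparisons when element $i$ takes part in $\eta_i$ wrong cheap comparisons. Fredman [Fre76] identifies an ordering in any known family $\mathcal C$ with $\log_2|\mathcal C|+2n$ comparisons. Both of these bounds are at least linear in $n$.

Ding et al. [DWXY19] recover a hidden undirected band graph by maximum likelihood, without an expert. Adjacent swaps determine their exact-recovery threshold, much as they determine $\mu$. Janssen and Smith [JS20] square the adjacency matrix for approximate seriation. Our two tests are directed versions of classical lower bounds on graph bandwidth [Har66, Chv70], and we store candidates in binomial trees [Vui78]. Hardness of other layout problems on the same class of digraphs appears in [BPP17].

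## 2 Model

The input is a directed graph $G=(V,E)$ on $n$ elements, with at least one edge between every pair. An edge $(u,w)$ records an answer that $u$ is larger than $w$. A pair forms either a *two-cycle* or a *simple* edge. Throughout, $1\le\nu<n/2$, logarithms are base 2, and implied constants are absolute.

**Definition 2.1.** An ordering, meaning a bijection $\pi:V\to[n]$, is *feasible* if $\pi(w)\le\pi(u)+\nu$ for all $(u,w)\in E$.

The ground truth may be any feasible ordering. An algorithm is *always correct* if it returns the ground truth on every such input. In the analysis we name each element by its true rank. A simple edge between close elements is *ambiguous*, and $k$ is the number of ambiguous edges.

In [VZZ23], the adversary starts from a graph whose simple edges are correct and in which element $i$ has $\min\{i-1,\nu_+\}$ two-cycles with smaller elements and $\min\{n-i,\nu_-\}$ with larger ones, where $\nu_++\nu_-<n$. It then turns $k$ two-cycles into simple edges. The next lemma shows that this is our setting.

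**Lemma 2.2.** In the starting graph, $\nu_+=\nu_-=:\nu$, and the two-cycles are exactly the close pairs.

*Proof.* Counting two-cycles in two ways gives $\sum_{i=0}^{n-1}\min\{i,\nu_+\}=\sum_{i=0}^{n-1}\min\{i,\nu_-\}$, so $\nu_+=\nu_-$. Suppose the claim holds for pairs inside $[i-1]$. Each $u<i-\nu$ already has its $\nu$ larger partners in $[i-1]$. The smaller partners of $i$ must therefore be exactly the elements of $[\max\{1,i-\nu\},i-1]$. ∎

Let $N(u)$ consist of $u$ and its out-neighbors. Put $N(T)=\bigcup_{u\in T}N(u)$ and $N^2(u)=N(N(u))$. A *cell* is a pair $(u,w)\in[n]^2$ with $w\le u+\nu$, and it is a *hole* if $w\notin N(u)$. Holes correspond bijectively to ambiguous edges. The edge corresponding to a hole $(u,w)$ is correct exactly when $u<w$.

**Definition 2.3.** List the cells $(u,w)$ of row $u$ by decreasing $w$, starting at $w=\min\{n,u+\nu\}$. List the cells of column $w$ by increasing $u$, starting at $u=\max\{1,w-\nu\}$. A *segment* is a nonempty initial part of one of these lists. It is *dense* if at least half of its cells are holes. A hole $(u,w)$ is *exposed* if $u<w$ and it lies in a dense segment. We write $k^*$ for the number of exposed holes.

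For example, $k^*=0$ whenever all ambiguous edges are wrong. Also $k^*=0$, regardless of directions, if all ambiguous edges join elements of $(\nu,n-\nu]$ at distance at most $\nu/4$. Both families include inputs with $k=\Theta(n\nu)$.

**Definition 2.4.** For $1\le t<n$, let $Z_t=1$ if exchanging $t$ and $t+1$ in the ground truth gives a feasible ordering, and $Z_t=0$ otherwise. We call such a pair *swappable* and put $Z=\sum_tZ_t$.

Only two edges can obstruct the exchange. Thus $Z_t=1$ exactly when
$$(t-\nu,\,t)\ \text{ and }\ (t+1,\,t+1+\nu)\ \text{ are each a hole or outside }[n]^2.\tag{1}$$
An always-correct algorithm must verify every swappable pair, since no other verification distinguishes the two orderings. It therefore uses at least $Z$ verifications.

## 3 Results

Section 3.1 presents ReachSort and its guarantee on adversarial inputs. Section 3.2 treats the JND model, and Section 3.3 gives the lower bounds. We write $Q$ for the number of verifications used.

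### 3.1 ReachSort Algorithm

Define
$$R(v)=\max\{|N(v)|-\nu,\ |N^2(v)|-2\nu\}.$$
Following an edge raises the rank by at most $\nu$. Hence every feasible $\pi$ satisfies
$$R(v)\le\pi(v)\qquad\text{and}\qquad |N(\pi^{-1}([t]))|\le t+\nu.\tag{2}$$
Also $R(v)\ge v-2\nu$, because $N(v)$ contains $v$ and every element below $v-\nu$.

Let $a_t=|\{v:R(v)\le t\}|-t$, and let $a'_t$ be the same quantity for the graph with all edges reversed. These numbers can be computed without verifications. ReachSort chooses $m\in[\nu,n-\nu-1]$ to minimize
$$B(m)=\sum_{t=1}^{m}a_t+\sum_{t=1}^{n-1-m}a'_t,$$
and we denote the minimum by $B$.

The algorithm runs $m$ rounds of the following pass on $G$ to find the $m$ smallest elements. It separately runs $n-1-m$ rounds on the reversed graph to find the largest elements. The remaining element has rank $m+1$. Each pass maintains a set $S$ of placed elements and a forest, both initially empty.

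> **Round $t$ of a pass.**
>
> 1. Let $P_t=\{v\notin S:R(v)\le t\}$. Add its new members to the forest as one-element trees.
> 2. If $t>\nu$ and the element placed in round $t-\nu$ has an out-neighbor outside $S$, select that out-neighbor.
> 3. Otherwise the round is *open*. Let $K_t=\{v\in P_t:|N(S\cup\{v\})|\le t+\nu\}$. While two roots in $K_t$ have trees of equal size, verify them and make the larger a child of the smaller. Then select the smallest remaining root in $K_t$ by a linear scan with verifications.
> 4. Move the selected element from the forest to $S$. Its children become roots.

**Theorem 3.1 (Correctness of ReachSort).** ReachSort is always correct and runs in time $O(n^3)$.

*Proof.* Assume inductively that $S=[t-1]$. By (2), element $t$ belongs to $P_t$ and passes the test defining $K_t$. It is the smallest element of the forest, so it is a root, and Step 3 selects it. An element selected in Step 2 lies outside $[t-1]$ and is at most $(t-\nu)+\nu$, so it also equals $t$. The reversed pass is symmetric. Computing $R$ takes time $O(n^3)$, and each round takes time $O(n^2)$. ∎

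In particular, round $t$ is open exactly when $t\le\nu$ or $(t-\nu,t)$ is a hole. The error of the two-step count is measured by the following pairs.

**Definition 3.2.** A pair $(v,z)\in[n]^2$ is *severed* if $z\le v+2\nu$ and $z\notin N^2(v)$. Its *middle interval* is
$$W(v,z)=[\max\{1,z-\nu\},\ \min\{n,v+\nu\}].$$

For each $w$ in the middle interval of a severed pair, at least one of $(v,w)$ and $(w,z)$ is a hole.

We first bound $Q$ in terms of $B$.

**Lemma 3.3.** An open round uses at most $|K_t|-1$ verifications. Moreover, $Q\le\min\{B,\ 4n\log(1+B/n)\}$.

*Proof.* Each verification eliminates one contender for that round. Since $|K_t|\le|P_t|=1+a_t$, this proves the first claim and $Q\le B$.

The trees are binomial trees. A removed root therefore has at most $\log(1+a_t)$ children. The roots in a scan have trees whose sizes are distinct powers of two, so the scan costs at most $\log(1+a_t)$. Each link creates a forest edge, which either disappears when its parent is removed or is among the fewer than $n$ edges left at the end. A pass thus costs at most $n+2\sum_t\log(1+a_t)$.

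By concavity, $Q\le2n+2n\log(1+B/n)$, which suffices when $B\ge n$. When $B\le n$, use $B\le n\log(1+B/n)$. ∎

**Lemma 3.4.** Let $s_1(v)$ count the holes $(v,w)$, and let $s_2(v)$ count the severed pairs $(v,z)$. For $h\in\{1,2\}$ and $m<n-h\nu$,
$$\sum_{t=1}^m a_t\le\sum_{v\le m+2\nu}s_h(v).$$

*Proof.* The number $a_t$ counts the elements $v$ with $R(v)\le t<v$. Put $\bar v=\min\{v,n-h\nu\}$. Then $R(v)\ge|N^h(v)|-h\nu=\bar v-s_h(v)$. If $v$ is counted at some $t\le m$, then $\bar v-s_h(v)\le t<\bar v$, which allows at most $s_h(v)$ values of $t$. Also $v\le R(v)+2\nu\le m+2\nu$. ∎

The next proposition explains why unexposed corruptions cost nothing.

**Proposition 3.5.** There are at most $7k^*$ severed pairs.

*Proof.* Let $(v,z)$ be severed, with middle interval $W$. The row segment $\{v\}\times W$ and the column segment $W\times\{z\}$ have hole counts summing to at least $|W|$, so one of them is dense. Since $z\ne v$, there are three cases.

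*Case 1: $z>v+\nu$.* Here $W=[z-\nu,v+\nu]$ lies strictly between $v$ and $z$, so every hole in the dense segment is exposed. Fix $v$ and consider those $z$ whose row segment is dense. Their segments have distinct lengths. If the longest has length $\ell$, there are at most $\ell$ such $z$, and row $v$ has at least $\ell/2$ exposed holes. Rows therefore account for at most $2k^*$ pairs. Columns likewise account for at most $2k^*$.

*Case 2: $v<z\le v+\nu$.* The cell $(v,z)$ is a hole and belongs to both segments, so it is exposed. There are at most $k^*$ such pairs.

*Case 3: $z<v$.* Again $(v,z)$ is a hole, so $v-z\le\nu$.

If $z+\nu<n$, each $w\in[z+\nu+1,\min\{n,v+\nu\}]$ has an edge to $z$. The cells $(v,w)$ then form a segment of holes, and $(v,z+\nu+1)$ is exposed.

Otherwise $z\ge n-\nu>\nu$, and $v$ has an edge to each $w\in[z-\nu,v-\nu-1]$. The cells $(w,z)$ then form a segment of holes, and $(v-\nu-1,z)$ is exposed.

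Each of these two assignments is injective, so this case has at most $2k^*$ pairs. ∎

**Theorem 3.6 (Upper bound in terms of exposed holes).** ReachSort satisfies
$$Q\le k+\min\left\{k,\left\lfloor\frac{5\nu k}{n-2\nu}\right\rfloor\right\}\qquad\text{and}\qquad Q=O\!\left(n\log\left(1+\frac kn\right)\right).$$
If $n>4\nu$, it also satisfies
$$Q\le14k^*\qquad\text{and}\qquad Q=O\!\left(n\log\left(1+\frac{k^*}n\right)\right).$$

*Proof.* Reversing edges and ranks maps $(u,w)$ to $(n+1-w,n+1-u)$ and preserves holes and severed pairs.

Apply Lemma 3.4 with $h=1$ to both passes. In the resulting bound on $B(m)$, a hole $(u,w)$ is counted at most twice, and twice only if $u-2\nu\le m\le w+2\nu-2$. This holds for fewer than $5\nu$ values of $m$. Averaging over the $n-2\nu$ choices of $m$ gives $B\le k+\min\{k,\lfloor5\nu k/(n-2\nu)\rfloor\}$.

If $n>4\nu$, the lemma applies to both passes with $h=2$ and $m=2\nu$. Proposition 3.5 then gives $B\le14k^*$. All four bounds follow from Lemma 3.3. ∎

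### 3.2 JND Model

As in the JND analysis of [VZZ23], the values are $1,\dots,n$, so $\nu=\delta$. Put $q=2^{-r}\le1/2$. Each of the two cells of a close pair is a hole with probability $q$. These two events are disjoint, and different pairs are independent. By (1),
$$\mathbb E[Z]=(n-2\delta-1)q^2+2\delta q=\mu=\Theta(nq^2+\delta q).$$

**Theorem 3.7.** For all $r\ge1$ and $n>2\delta$, ReachSort satisfies $\mathbb E[Q]=O(n4^{-r}+\delta2^{-r})$. If $n>4\delta$, then $\mathbb E[Q]\le(1+O(2^{-r}))\mu$.

*Proof sketch.* A round $t>\delta$ is open with probability $q$. Apart from boundary effects, an open round has $O(q)$ false candidates in expectation. The two-step test ensures that all but $O(q^2)$ of this expectation comes from a swappable pair. Appendix A.1 contains the complete proof. ∎

**Corollary 3.8.** For every $\delta<n/2$, the expected number of verifications is:

1. $O(n)$ if $r=1$;
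2. $O(1+\delta/\sqrt n)$ if $r\ge\frac12\log n$;
3. $O(1)$ if $r\ge\max\{\frac12\log n,\log\delta\}$.

The first and third guarantees are obtained in [VZZ23] for $r\ge\log\delta$ and $r\ge\log n+\log\delta$, respectively.

### 3.3 Lower Bounds

The construction in [VZZ23] forces $k/2$ verifications with $k$ of order $n/\nu$. The following bound covers every $k$.

**Theorem 3.9.** Let $k$ be at most the number of close pairs. In the worst case over inputs with $k$ ambiguous edges, every always-correct algorithm uses $\Omega(n\log(1+k/n))$ verifications. If $k\le k_0:=\lceil(n-\nu-1)/2\rceil$, it uses at least $k$.

*Proof.* For $k\le k_0$, let $T\subseteq[n-\nu-1]$ consist of the first $k$ positive integers not divisible by $\nu+1$. Make $(t+1,t+1+\nu)$ a hole for each $t\in T$. If $t\in T$ and $t>\nu$, then $t-\nu-1\in T$, so $(t-\nu,t)$ is also a hole. By (1), $Z\ge k$.

Turning further two-cycles into simple edges preserves every feasible ordering. Since $k_0\ge(n-1)/4$, this also handles $k_0<k<2n$.

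For $k\ge2n$, put $b=\lfloor k/(2n)\rfloor+1$, so that $2(b-1)\le k/n<\nu$. Make every cell with $w-u>\nu-2(b-1)$ a hole. This creates at most $k$ holes, and we add others to reach $k$. Permuting within consecutive blocks of size $b$ changes rank differences by at most $2(b-1)$, so all these orderings are feasible. Distinguishing them takes at least $\lfloor n/b\rfloor\log(b!)=\Omega(n\log(1+k/n))$ verifications. ∎

Since $k^*\le k$, the dependence on $k^*$ in Theorem 3.6 is also optimal up to constants. For $k<(n-2\nu)/(5\nu)$, the two theorems show that the worst-case complexity is exactly $k$.

**Theorem 3.10.** In the JND model, every always-correct algorithm has $\mathbb E[Q]\ge\mu$. If the ground truth is uniformly random, every algorithm with success probability $p$ has $\mathbb E[Q]\ge p\mu-\sqrt\mu-1$.

*Proof.* The first claim follows from $Q\ge Z$. For the second, let $I$ indicate success, and let $U$ count the swappable pairs left unverified. All feasible orderings of a given $G$ are equally likely, because they have the same number of ambiguous edges.

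Fix the algorithm's random bits. Exchanging an unverified swappable pair in a successful outcome gives an equally likely outcome with the same output, which is now wrong. This map is injective, since the output identifies the original ordering and hence the pair. Thus $\mathbb E[UI]\le1$.

By (1), $Z_t$ is independent of $Z_s$ unless $|t-s|\in\{0,\nu+1\}$, so $\operatorname{Var}Z\le3\mu$. Cauchy–Schwarz gives $\mathbb E[ZI]\ge p\mu-\frac12\sqrt{3\mu}$. The claim follows from $Q\ge(Z-U)I$. ∎

A graph with a unique feasible ordering needs no verifications if computation is unlimited. Our last result, proved in Appendix A.2, shows that efficient algorithms cannot approach this.

**Theorem 3.11.** Fix $0<\varepsilon<1$, and let $\nu$ be part of the input. Suppose an always-correct deterministic polynomial-time algorithm uses at most $n^{1-\varepsilon}$ verifications on every graph with a unique feasible ordering. Then P = NP.

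## 4 Conclusion

For thresholds below $n/4$, the expert's work is controlled by a subset of the crowd's correct unanimous answers. In the JND model, the swappable adjacent pairs determine it to first order. We leave open the exact constant for fixed $r$ and the extension to unequally spaced values.

## A Appendix

### A.1 Proof of Theorem 3.7

For every $1\le t<n-\nu$, define $K_t$ using $S=[t-1]$, whether or not Step 3 is executed in round $t$. Let $\Pr_t$ and $\mathbb E_t$ denote conditioning on the round being open. This is vacuous for $t\le\nu$, and otherwise fixes the hole $(t-\nu,t)$. Any $s$ other cells are all holes with conditional probability at most $q^s$. Put
$$y=\nu q^t,\qquad g=n-\nu-t\ge1,\qquad\theta=0.99.$$

The first lemma bounds the number of false candidates.

**Lemma A.1.** $\mathbb E_t[|K_t|-1]=O(q+y+\nu q\theta^g)$.

*Proof.* Fix $v>t$, and set $T=[t-1]\cup\{v\}$ and $j=\min\{v-t,g\}$. Let $U_v$ count the elements of $[t+\nu+j]$ outside $N(T)$. If $v\in K_t$, then $U_v\ge j$.

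For distinct $w\notin T$, the events $w\notin N(T)$ concern disjoint sets of pairs and are independent. We bound their probabilities as follows.

- If $t+\nu\le w\le t+\nu+j$, the event requires the hole $(v,w)$ and has probability at most $q$.
- If $w=t+\nu-i$ with $1\le i\le\nu$, it also requires the holes $(u,w)$ for $\max\{1,t-i\}\le u<t$. This makes $\min\{i+1,t\}$ holes in all. The conditioning supplies one of them only when $i=\nu<t$, so the probability is at most $q^{\min\{i,t\}}$.

Therefore
$$\mathbb E_t[U_v]\le(j+3)q+y.\tag{3}$$
We claim that
$$\Pr\nolimits_t[v\in K_t]=O\big((q+y)\theta^{2j}\big)\qquad\text{whenever }j\ge8y.\tag{4}$$
For $j<12$, this is Markov's inequality. For $j\ge12$, the number $x=((j+3)q+y)/j$ is at most $\min\{3/4,\,2q+y\}$. The function $xe^{1-x}$ increases on $[0,1]$, and $\frac34e^{1/4}<\theta^2$. The Chernoff bound thus gives
$$\Pr\nolimits_t[U_v\ge j]\le(xe^{1-x})^j\le ex\,\theta^{2(j-1)},$$
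which proves (4).

The elements $v\le n-\nu$ have distinct values of $j$, so together they contribute at most $8y+O(q+y)$. The remaining $\nu$ elements all have $j=g$. Note that $t+g=n-\nu>\nu$.

Suppose $g\ge8y$. Since $y\theta^g\le q\nu\theta^{t-1+g}\le q\nu\theta^\nu=O(q)$, inequality (4) bounds their contribution by $O(\nu q\theta^g)$.

Suppose instead that $g<8y$. It suffices to show $\nu=O(y)$. If $\nu\ge2t$, then $\nu/2<g<8y$. If $\nu<2t$, then $1<8y\le8\nu2^{-\nu/2}$, so $\nu=O(1)$ and $y>1/8$. ∎

The second lemma shows that most false candidates come from swappable pairs.

**Lemma A.2.** If $q\le1/4$ and $t<n-3\nu$, then $\mathbb E_t[|K_t|-1-Z_t]=O(q^2+qy)$.

*Proof.* Let $v\in K_t$ with $v>t$. Then $v\le t+2\nu$, so $v+\nu<n$. Since $|N^2(v)|\le t+2\nu$, some pair $(v,z)$ with $z\le t+2\nu+1$ is severed. For each $w\in W(v,z)$, choose a hole among $(v,w)$ and $(w,z)$. Discard $(t-\nu,t)$ if it was chosen, and call the resulting set a *witness* for $v$.

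Write $\ell=|W(v,z)|$. Two choices can coincide only for $w=v$ and $w=z$, so a witness has at least $\ell-2$ cells. If $z>\nu$, then $\ell=(v-t)+(t+2\nu+1-z)$. If $z\le\nu$, then $\ell=v+\nu$. Hence at most $2\ell$ pairs $(v,z)$ have a given $\ell$, and each has at most $2^\ell$ possible witnesses. The expected number of elements with a witness of size at least two is therefore at most
$$\sum_{\ell\ge1}2\ell\,2^\ell q^{\max\{2,\ell-2\}}=O(q^2).$$

Now consider a witness of size at most one. If $\ell=1$, then $v=t+1$ and $z=v+2\nu$, and the chosen hole is $(v,v+\nu)$ or $(v+\nu,v+2\nu)$. If $\ell\ge2$, the holes chosen for $w=v+\nu-1$ and $w=v+\nu$ lie in rows numbered at least $v$. Neither is discarded, so they coincide. This forces $\nu=1$, $z=v+1$ and $v\le t+2$, with hole $(v,v+1)$. Three possibilities remain.

1. We have $v=t+1$, and $(v,v+\nu)$ is a hole. By (1), this candidate is accounted for by $Z_t$.
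2. We have $v=t+1$, and $(v+\nu,v+2\nu)$ is a hole. That cell is independent of $U_v$, and $v\in K_t$ requires $U_v\ge1$. By (3), the probability is at most $q(4q+y)$.
3. We have $\nu=1$ and $v=t+2$. Then $R(v)\le t$ forces $|N(v)|\le v-1$, so $(v,v-1)$ and $(v,v+1)$ are both holes. The probability is at most $q^2$.

Summing these contributions proves the lemma. ∎

*Proof of Theorem 3.7.* Let $X_t=|K_t|-1$ if round $t$ is open, and $X_t=0$ otherwise. If $Z_t=1$, the round is open by (1), and applying (2) to the swapped ordering gives $t+1\in K_t$. Hence $X_t\ge Z_t$.

The reversed pass has the same distribution, and its round $t$ corresponds to $Z_{n-t}$. For any choice of $m$, the executed rounds account for each of $Z_1,\dots,Z_{n-1}$ exactly once. Applying Lemma 3.3 and adding the nonnegative terms of the unexecuted rounds gives
$$\mathbb E[Q]\le\mu+2\sum_{t=1}^{n-\nu-1}\mathbb E[X_t-Z_t].\tag{5}$$

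Both $y$ and $\nu q\theta^g$ sum to $O(\nu q)$ over $t$. By Lemma A.1, the rounds $t\le\nu$ contribute $O(\nu q)$ to (5). Each later round is open with probability $q$, so these rounds contribute $O(nq^2)$ in total. This proves the first claim, and also the second when $q=1/2$.

Now let $q\le1/4$ and $n>4\nu$. By Lemma A.2, the rounds $t\le\nu$ contribute $O(\nu q^2)$, and the rounds $\nu<t<n-3\nu$ contribute $O(nq^3)$. Each of the remaining $2\nu$ rounds is open with probability $q$, so by Lemma A.1 they contribute $O(\nu q^2)$ in total. The sum in (5) is thus $O(nq^3+\nu q^2)=O(q\mu)$. ∎

### A.2 Proof of Theorem 3.11

We reduce from 3-SAT. A *layer system* consists of disjoint sets $V_1,\dots,V_L$ of size $\nu$ and constraints $c(w)\le c(u)$, where $u\in V_i$ and $w\in V_i\cup V_{i+1}$. A *solution* assigns columns $c(v)\in[\nu]$, bijectively on each layer, and satisfies the constraints.

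**Pins and gadgets.** Given a formula $\varphi$, we build five layers of odd width $\nu=O(|\varphi|)$. Constraints fix a total order on each of $V_1$ and $V_5$. For each odd $p$, designate a *pin* in every layer, using the element in column $p$ in the two outer layers. Constrain the columns of these five pins to be nonincreasing. All five are then in column $p$.

Call the even columns *slots*. A *gadget* on a set $I$ of slots consists of $|I|$ elements constrained to lie between the pins $\min I-1$ and $\max I+1$ of their layer. Divide the slots into consecutive zones $J_1,\dots,J_6$, and introduce a new variable $s$.

- Layer 2 has a *master* gadget with one slot in $J_4$ and one in $J_6$. Its elements are labeled $s,\bar s$.
- Layer 3 has a *variable* gadget for each variable $x$, including $s$, with slots in $J_2$ and $J_5$ and labels $x,\bar x$. For each slot $p\in J_1$, it also has a *guard* gadget on $p$ and a slot of $J_5$, with labels $s,\bar s$.
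- Layer 4 has a gadget for each clause, with three consecutive slots in $J_1$ and one in $J_3$. Its labels are the three literals and $\bar s$.

Within each layer, assign the gadgets' last slots in the reverse order of their first slots, so that the gadgets are nested. Give each unused slot of these three layers a one-element gadget. By induction from the inside, every gadget occupies exactly its own slots. So far its elements may do so in any order. Call an element *on* if it occupies its gadget's last slot, and *off* otherwise.

**Constraints.** Add $c(w)\le c(u)$ in the following cases.

1. The element $w\in V_3$ has label $s$ or $\bar s$, and $u$ is the master element with that label.
2. The element $w\in V_3$ is labeled by an unnegated variable, and $u$ is the master element $s$.
3. The element $w$ is in a clause gadget, and $u$ is the variable-gadget element with the same label.
4. The element $w$ is the $i$th literal of a clause, and $u$ is the element $s$ of the guard at that clause's $i$th slot.

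By the order of the zones, each constraint of types 1–3 says exactly that if $w$ is on, then $u$ is on.

If the master element $s$ is off, types 1 and 2 determine layer 3. Type 4 then puts each clause's literals in order in its first three slots, leaving its element $\bar s$ on. This gives exactly one solution, which we call *trivial*.

If the master element $s$ is on, every $\bar s$ in layer 3 is off, and type 4 is vacuous. The variables of $\varphi$ are unconstrained, and type 3 can be met exactly when each clause has a literal that is on in layer 3. Thus a nontrivial solution exists if and only if $\varphi$ is satisfiable.

**The graph.** Stack $M$ independent copies of this system. Replace each layer by two consecutive copies, with elements $u^-$ and $u^+$ and constraints $c(u^+)\le c(u^-)$. Equality of the column sums forces $c(u^+)=c(u^-)$. We can therefore express every constraint with $w$ in the layer immediately after that of $u$. There are now $L=10M$ layers.

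Columns $1$ and $\nu$ hold pins in every layer. Add the redundant constraints in which $w$ is the first pin of its layer, or $u$ is the last pin of its layer. Let $G$ have an edge $(u,w)$ for every constraint $c(w)\le c(u)$, and also whenever $w\ne u$ lies in the layer of $u$ or an earlier one.

Every feasible ordering $\pi$ lists the layers in order. Indeed, for $i<L$ and $v\in V_i\cup\dots\cup V_L$, the redundant constraints ensure $|N(v)|>i\nu$. By (2), $\pi(v)>(i-1)\nu$. Counting then places $V_1,\dots,V_{L-2}$ in their intended ranks, and $V_{L-1}\subseteq N(V_{L-2})$ places the last two layers. Hence $\pi(v)=(i-1)\nu+c(v)$, for $v\in V_i$, is a bijection between solutions and feasible orderings.

**The reduction.** Take $M=\lfloor(10\nu)^{1/\varepsilon}\rfloor+1$, so that $n=10\nu M$ satisfies $n^{1-\varepsilon}<M$. Run the assumed algorithm on $G$, answering its verifications according to the trivial solution in every copy.

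If $\varphi$ is unsatisfiable, the feasible ordering is unique, and the algorithm uses fewer than $M$ verifications. If $\varphi$ is satisfiable, each copy can be changed on its own to give another feasible ordering. The algorithm must then verify a pair inside every copy, so it uses at least $M$. Counting verifications therefore decides 3-SAT in polynomial time. ∎
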